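# A short complexity proof for a Mehrotra predictor-corrector algorithm in semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pirhaji, Zangiabadi, and Mansouri introduced a second-order Mehrotra-type predictor-corrector algorithm for semidefinite optimization, started at a strictly feasible point of the Ai–Zhang wide neighborhood. Their iteration bound involves a condition number of the scaling. It is $O(\sqrt n\log\varepsilon^{-1})$ for the Nesterov–Todd direction and $O(n\log\varepsilon^{-1})$ for the Helmberg–Kojima–Monteiro directions. We give a short, self-contained proof in which no condition number arises. Its main point is that, to first order, the off-diagonal part of a step is a congruence, which leaves the eigenvalues of $XS$ unchanged. For the same algorithm and fixed neighborhood parameters $\beta\in(0,\frac12]$ and $\tau\in(0,\frac14]$, the proof gives $O(\sqrt n\log\varepsilon^{-1})$ iterations for every direction of the commutative class, including the Helmberg–Kojima–Monteiro directions.

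**Key words:** Semidefinite optimization, Mehrotra-type predictor-corrector algorithm, wide neighborhood, polynomial complexity

## 1. Introduction

Semidefinite optimization (SDO) deals with linear objectives and linear constraints over the cone of positive semidefinite matrices. Primal-dual interior-point methods are a standard way of solving such problems, and many implementations follow the predictor-corrector scheme of Mehrotra [5].

Monteiro and Zhang [7] analyzed wide-neighborhood methods for the commutative class of search directions. This class contains the Nesterov–Todd (NT) and Helmberg–Kojima–Monteiro (HKM) directions. Their bounds depend on the condition number of a matrix $G$ determined by the scaling. Ai and Zhang [1] found a wide neighborhood that permits an $O(\sqrt n\log\varepsilon^{-1})$ bound for monotone linear complementarity problems. Li and Terlaky [3] carried their method over to SDO, again with a factor depending on the scaling. Liu and Liu [4] obtained the $O(\sqrt n\log\varepsilon^{-1})$ bound for a second-order corrector method with the NT direction. Two later methods over symmetric cones [11] have bounds with the factors $\mathbf{cond}(G)^{1/2}$ and $\mathbf{cond}(G)^{1/4}$.

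Pirhaji, Zangiabadi, and Mansouri [10] proposed the Mehrotra-type predictor-corrector (MPC) algorithm studied here. Their main result [10, Lemma 4.18 and Corollary 4.20] is an $O(\kappa\sqrt n\log\varepsilon^{-1})$ iteration bound, valid when $\sqrt{\mathbf{cond}(G)}\le\kappa$ throughout. Here $\kappa=1$ for NT and $\kappa=O(\sqrt n)$ for HKM. Their proof follows the usual route. It multiplies out the new primal and dual matrices, bounds each product of directions in terms of $\mathbf{cond}(G)$, and passes from the symmetrized product back to eigenvalues. It takes twenty numbered statements and relies on four lemmas from [7] and two from [3].

The aim of this paper is a simpler proof. Instead of estimating the product of the new matrices, we apply a congruence that makes both of them diagonal up to a second-order error. The neighborhood condition is then read off from the diagonal entries. The argument consists of four lemmas and imports no result on interior-point methods. It uses no Kronecker products or condition numbers, and it treats all directions of the class at once. In particular, the factor $\kappa$ disappears.

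Several ingredients are known. The orthogonality identity (8) is an entrywise form of [7, Lemma 4.1]. The scalar estimates for the duality gap and for the predictor's right-hand side follow [1, 10], and the local norm is that of Nesterov and Nemirovskii [8]. Monteiro and Tsuchiya [6] described directions through Lyapunov equations. The congruence is related to an observation of Permenter [9]: when $XS=\mu I$, the NT update agrees to first order with a geodesic update that preserves this equation. We know of no earlier source for the uniform corrector estimate in Lemma 4.2(b) or for the congruence argument in Lemma 4.4.

Section 2 describes the problem and the search directions, and Section 3 recalls the algorithm. Section 4 contains the proof, and Section 5 closes with some remarks.

We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, and $X\succ0$ ($X\succeq0$) if $X\in\mathbb S^n$ is positive definite (semidefinite). We put $\langle A,B\rangle=\mathbf{Tr}(A^TB)$ and $H(M)=\frac12(M+M^T)$. The positive and negative parts $a^+=\max\{a,0\}$ and $a^-=\min\{a,0\}$ act on symmetric matrices through their eigenvalues. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and the local norm at $X\succ0$ is
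$$\|U\|_X:=\|X^{-1/2}UX^{-1/2}\|_F .$$
We use three textbook facts [2]:

- Commuting symmetric matrices have a common orthonormal eigenbasis.
- If $A\preceq B$, then each ordered eigenvalue of $A$ is at most the corresponding eigenvalue of $B$.
- Both $\|AB\|_F$ and $\|BA\|_F$ are at most $\|A\|\,\|B\|_F\le\|A\|_F\|B\|_F$.

## 2. Semidefinite optimization and preliminaries

Let $C,A_1,\dots,A_m\in\mathbb S^n$, with the $A_i$ linearly independent, and let $b\in\mathbb R^m$. The primal and dual problems are
$$\min\big\{\langle C,X\rangle:\ \langle A_i,X\rangle=b_i\ (1\le i\le m),\ X\succeq0\big\},\qquad \max\Big\{b^Ty:\ \sum_iy_iA_i+S=C,\ S\succeq0\Big\}.$$
Let $\mathcal F^0$ be the set of feasible triples $(X,y,S)$ with $X,S\succ0$, and let $\mu=\langle X,S\rangle/n$.

A search direction of the commutative class is specified by a scaling matrix $P$ in
$$\mathcal C(X,S):=\{P\succ0:\ PXSP^{-1}\in\mathbb S^n\}.$$
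Put $\hat X=PXP$, $\hat S=P^{-1}SP^{-1}$, and $\hat A_i=P^{-1}A_iP^{-1}$. The condition on $P$ says that $\hat X$ and $\hat S$ commute. It holds for the NT scaling, which makes $\hat X=\hat S$. It also holds for the HKM scalings $P=X^{-1/2}$ and $P=S^{1/2}$, which make $\hat X=I$ and $\hat S=I$, respectively.

For a right-hand side $R\in\mathbb S^n$, the scaled Newton direction $(U,\Delta y,V)\in\mathbb S^n\times\mathbb R^m\times\mathbb S^n$ solves
$$\langle\hat A_i,U\rangle=0\ \ (1\le i\le m),\qquad \sum_i\Delta y_i\hat A_i+V=0,\qquad H(\hat XV+U\hat S)=R. \tag{1}$$
The first two equations imply $\langle U,V\rangle=0$, even when $U$ and $V$ come from different right-hand sides.

## 3. The Mehrotra-type predictor-corrector algorithm

Throughout, $\beta\in(0,\frac12]$ and $\tau\in(0,\frac14]$, as in the analysis in [10]. The iterates lie in the wide neighborhood
$$\mathcal N(\tau,\beta):=\Big\{(X,y,S)\in\mathcal F^0:\ \big\|(\tau\mu I-X^{1/2}SX^{1/2})^+\big\|_F\le\beta\tau\mu\Big\}.$$
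The predictor $(U^a,\Delta y^a,V^a)$ and the corrector $(U^c,\Delta y^c,V^c)$ solve (1) with the respective right-hand sides
$$R^a=(\tau\mu I-\hat X\hat S)^-+\sqrt n\,(\tau\mu I-\hat X\hat S)^+,\qquad R^c=-H(U^aV^a). \tag{2}$$
For $\alpha\in[0,1]$, let $g(\alpha)=1-\sqrt{1-\alpha^2}$, so that $0\le g(\alpha)\le\alpha^2$, and set
$$\big(\hat X(\alpha),y(\alpha),\hat S(\alpha)\big)=(\hat X,y,\hat S)+\alpha\,(U^a,\Delta y^a,V^a)+2g(\alpha)\,(U^c,\Delta y^c,V^c). \tag{3}$$
Undoing the scaling gives $X(\alpha)=P^{-1}\hat X(\alpha)P^{-1}$ and $S(\alpha)=P\hat S(\alpha)P$. By (1), the triple $(X(\alpha),y(\alpha),S(\alpha))$ satisfies the equality constraints. We write $\mu(\alpha)=\langle X(\alpha),S(\alpha)\rangle/n$.

**The MPC algorithm of [10]**

- **Input:** An accuracy $\varepsilon>0$, the parameters $\beta$ and $\tau$, and a starting point $(X^0,y^0,S^0)\in\mathcal N(\tau,\beta)$.
- **Step 1:** Stop if the current point $(X,y,S)$ satisfies $\langle X,S\rangle\le\varepsilon$.
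- **Step 2:** Choose $P\in\mathcal C(X,S)$ and compute the two directions from (1) and (2).
- **Step 3:** Find the largest $\bar\alpha\in(0,1]$ such that $(X(\alpha),y(\alpha),S(\alpha))\in\mathcal N(\tau,\beta)$ and $\mu(\bar\alpha)\le\mu(\alpha)$ for all $\alpha\in[0,\bar\alpha]$.
- **Step 4:** Move to $(X(\bar\alpha),y(\bar\alpha),S(\bar\alpha))$ and return to Step 1.

## 4. Complexity analysis

### 4.1. Technical results

For $X,S\succ0$, define
$$\Phi(X,S):=\big\|(I-X^{1/2}SX^{1/2})^+\big\|_F .$$
A point of $\mathcal F^0$ lies in $\mathcal N(\tau,\beta)$ exactly when $\Phi(X/(\tau\mu),S)\le\beta$. The function $\Phi$ depends only on the eigenvalues of $XS$. It is therefore symmetric in its arguments, and
$$\Phi(TXT^T,\ T^{-T}ST^{-1})=\Phi(X,S)\quad\text{for every invertible }T. \tag{4}$$
By monotonicity of eigenvalues, $\Phi$ is nonincreasing in each argument with respect to $\preceq$.

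**Lemma 4.1** *If $X,X',S\succ0$, then $\Phi(X',S)\le\Phi(X,S)+\|X'-X\|_X$. The analogous inequality holds in the second argument.*

**Proof** By (4) with $T=X^{-1/2}$, we may assume $X=I$. The matrix $Y=I-(I-S)^+$ satisfies $0\prec Y\preceq I$ and $Y\preceq S$. Hence
$$\Phi(X',S)\le\Phi(X',Y)\le\|I-Y^{1/2}X'Y^{1/2}\|_F\le\|I-Y\|_F+\|Y^{1/2}(X'-I)Y^{1/2}\|_F .$$
The first term on the right equals $\Phi(I,S)$, and the second is at most $\|X'-I\|_F$. The last assertion follows by symmetry. □

Now fix an iterate in $\mathcal N(\tau,\beta)$ and a scaling $P\in\mathcal C(X,S)$. Pass to a common orthonormal eigenbasis of $\hat X$ and $\hat S$, and divide $b$, $\hat X$, and the primal directions by $\tau\mu$. These changes preserve the form of (1)–(3), membership in the neighborhood, and the ratio $\mu(\alpha)/\mu$. Dropping the hats, we may thus assume in Sections 4.1 and 4.2 that
$$X=\mathbf{Diag}(x_i),\qquad S=\mathbf{Diag}(s_i),\qquad \tau\mu=1 .$$
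With $\lambda_i=x_is_i$ and $z_i=(1-\lambda_i)^+$, we then have
$$\sum_iz_i^2\le\beta^2,\qquad \lambda_i\ge\frac12,\qquad \sum_i\lambda_i=\frac n\tau, \tag{5}$$
$$R^a=\mathbf{Diag}(r_i),\qquad r_i=(1-\lambda_i)^-+\sqrt n\,z_i. \tag{6}$$
Right-hand sides will be measured in the weighted norm
$$\rho(M):=4\Big(\sum_{i,j}\frac{M_{ij}^2}{w_{ij}^2}\Big)^{1/2},\qquad w_{ij}:=\sqrt{2(x_i+x_j)(s_i+s_j)} .$$

**Lemma 4.2** *Let $(U,\Delta y,V)$ solve (1), and define $K\in\mathbb S^n$ by $K_{ij}=U_{ij}/(x_i+x_j)$, so that $U=KX+XK$. Then:*

*(a) Each of $\|U\|_X$, $\|V\|_S$, $\|X^{-1/2}KX^{1/2}\|_F$, and $\|S^{-1/2}KS^{1/2}\|_F$ is at most $\rho(R)$.*

*(b) $\rho(H(UV))\le\rho(R)^2$.*

*(c) If $R$ is diagonal, then $V=X^{-1}R-(KS+SK)$.*

**Proof** Put $L_{ij}=V_{ij}/(s_i+s_j)$, so that $V=LS+SL$. Entry by entry, the last equation of (1) reads
$$w_{ij}^2(K_{ij}+L_{ij})=4R_{ij}. \tag{7}$$
Define matrices $u$ and $v$ by $u_{ij}=w_{ij}K_{ij}$ and $v_{ij}=w_{ij}L_{ij}$. Since $\langle u,v\rangle=2\langle U,V\rangle=0$, equation (7) gives
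$$\|u\|_F^2+\|v\|_F^2=\|u+v\|_F^2=\rho(R)^2. \tag{8}$$

(a) By (5), $2s_i\ge1/x_i$ for all $i$. Therefore
$$w_{ij}^2\ge\frac{(x_i+x_j)^2}{x_ix_j}\ge\frac{x_j}{x_i},$$
and the same holds with $s$ in place of $x$. So the $(i,j)$ entries of $X^{-1/2}UX^{-1/2}$, $X^{-1/2}KX^{1/2}$, and $S^{-1/2}KS^{1/2}$ are bounded in absolute value by $|u_{ij}|$, and that of $S^{-1/2}VS^{-1/2}$ by $|v_{ij}|$. Now apply (8).

(b) Fix $i,j,k$, and put $p=(x_i+x_k)(s_k+s_j)$ and $q=(s_i+s_k)(x_k+x_j)$. Expanding and using (5), we find
$$2x_is_j\,q\ \ge\ 2\lambda_j\,x_is_k+2\lambda_k\,x_is_j+2\lambda_i\,x_ks_j\ \ge\ p-\lambda_k\ \ge\ p-q .$$
Thus $p\le(1+2x_is_j)\,q\le w_{ij}^2\,q$. Since $4pq=w_{ik}^2w_{kj}^2$, it follows that $2p\le w_{ij}w_{ik}w_{kj}$. As $U_{ik}V_{kj}=p\,K_{ik}L_{kj}$, summing over $k$ gives
$$\frac{4\,|(UV)_{ij}|}{w_{ij}}\le2\sum_k|u_{ik}|\,|v_{kj}| .$$
By the symmetry of the weights, the Cauchy–Schwarz inequality, and (8),
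$$\rho(H(UV))\le\rho(UV)\le2\|u\|_F\|v\|_F\le\rho(R)^2 .$$

(c) Since $w_{ii}^2=8\lambda_i$, equation (7) gives $K+L=\frac12(XS)^{-1}R$. Hence $V+KS+SK=(K+L)S+S(K+L)=X^{-1}R$. □

By (a), $R=0$ forces $U=V=0$, and then $\Delta y=0$ by linear independence. So the square linear system (1) always has a unique solution.

### 4.2. Step size selection

We first compute the duality gap along the curve (3).

**Lemma 4.3** *There is a number $\theta\in[\frac58,1)$ such that $\mu(\alpha)=(1-\theta\alpha)\mu$ for all $\alpha\in[0,1]$.*

**Proof** Primal and dual directions are orthogonal, and in particular $\mathbf{Tr}(R^c)=0$. Taking traces in (1) therefore gives $n\mu(\alpha)=n\mu+\alpha\mathbf{Tr}(R^a)$. By (5) and (6),
$$\mathbf{Tr}(R^a)=n-\frac n\tau+(\sqrt n-1)\sum_iz_i,\qquad 0\le\sum_iz_i\le\sqrt n\,\beta .$$
Dividing by $n\mu=n/\tau$ gives the formula, with $\frac58\le1-\tau-\beta\tau\le\theta\le1-\tau$. □

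The next lemma is the central step. By Lemma 4.2(c), the predictor is the sum of the diagonal pair $(0,X^{-1}R^a)$ and the tangent at $\alpha=0$ to the curve $(e^{\alpha K}Xe^{\alpha K},\,e^{-\alpha K}Se^{-\alpha K})$. By (4), $\Phi$ is constant on this curve, so the congruence can be undone at no cost.

**Lemma 4.4** *If $0\le\alpha\le\alpha_0:=\dfrac{\beta\tau}{40\sqrt n}$, then $(X(\alpha),y(\alpha),S(\alpha))\in\mathcal N(\tau,\beta)$.*

**Proof** *Size of the step.* We have $r_i^2/\lambda_i\le\lambda_i$ if $\lambda_i\ge1$, and $r_i^2/\lambda_i\le2nz_i^2$ otherwise. By (5),
$$\rho(R^a)^2=2\sum_i\frac{r_i^2}{\lambda_i}\le\frac{2n}\tau+4n\beta^2\le\frac{9n}{4\tau}.$$
Put $t=\alpha\rho(R^a)$. Then $t^2\le\frac9{160}\alpha\sqrt n\,\beta$ and $\alpha\sqrt n\le\frac1{320}$, so
$$15t^2\le\alpha\sqrt n\,\beta,\qquad t\le\tfrac1{10}. \tag{9}$$
Lemma 4.2(b) gives $2g(\alpha)\rho(R^c)\le2t^2$.

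*Removing the congruence.* Let $K$ be the matrix of Lemma 4.2 for the predictor, and set
$$X'=e^{-\alpha K}X(\alpha)e^{-\alpha K},\qquad S'=e^{\alpha K}S(\alpha)e^{\alpha K},\qquad \tilde S=S+\alpha X^{-1}R^a .$$
We claim that
$$\|X'-X\|_X\le7t^2,\qquad \|S'-\tilde S\|_S\le7t^2. \tag{10}$$
Indeed, $S^{-1/2}S'S^{-1/2}=e^{D}(I+E+F)e^{D^T}$, where
$$D=\alpha S^{-1/2}KS^{1/2},\qquad E=\alpha S^{-1/2}V^aS^{-1/2},\qquad F=2g(\alpha)S^{-1/2}V^cS^{-1/2}.$$
Lemma 4.2(a) gives $\|D\|_F\le t$, $\|E\|_F\le t$, and $\|F\|_F\le2t^2$. Lemma 4.2(c) gives $S^{-1/2}\tilde SS^{-1/2}=I+D+E+D^T$. Expanding the exponentials and bounding each term that does not cancel, we obtain
$$\|S'-\tilde S\|_S=\big\|e^{D}(I+E+F)e^{D^T}-(I+D+E+D^T)\big\|_F\le e^{2t}(1+t+2t^2)-1-3t .$$
The right-hand side is $t^2$ times a power series with nonnegative coefficients, whose value at $t=\frac1{10}$ is less than $7$. This proves the second inequality in (10). The first follows from the same computation with $X,-K,U^a,U^c$ in place of $S,K,V^a,V^c$. In that case $D+E+D^T=0$, because $U^a=KX+XK$.

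*The diagonal pair.* Since $r_i\ge-\lambda_i$, the diagonal matrix $\tilde S$ satisfies $\tilde S\succeq(1-\alpha)S\succeq\frac78S$. Thus (10) gives $\|S'-\tilde S\|_{\tilde S}\le8t^2$. As $8t^2<1$, both $X'$ and $S'$ are positive definite, and so are $X(\alpha)$ and $S(\alpha)$.

The eigenvalues of $X\tilde S$ are $\lambda_i+\alpha r_i$, and (6) shows that $(1-\lambda_i-\alpha r_i)^+=(1-\alpha\sqrt n)z_i$. Using (4), Lemma 4.1 in each argument, and (9), we get
$$\Phi(X(\alpha),S(\alpha))=\Phi(X',S')\le\Phi(X,\tilde S)+7t^2+8t^2\le(1-\alpha\sqrt n)\beta+15t^2\le\beta .$$
Finally, $0<\tau\mu(\alpha)\le1$ by Lemma 4.3. Monotonicity of $\Phi$ gives $\Phi\big(X(\alpha)/(\tau\mu(\alpha)),S(\alpha)\big)\le\beta$, as required. □

### 4.3. Polynomial complexity

We can now bound the number of iterations.

**Theorem 4.5** *Let $\beta\in(0,\frac12]$, $\tau\in(0,\frac14]$, and $(X^0,y^0,S^0)\in\mathcal N(\tau,\beta)$. For any choice of scalings $P^k\in\mathcal C(X^k,S^k)$, the MPC algorithm is well defined, and its iterates satisfy*
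$$\mathbf{Tr}(X^kS^k)\le\Big(1-\frac{\beta\tau}{64\sqrt n}\Big)^k\,\mathbf{Tr}(X^0S^0).$$
*In particular, for $\varepsilon\in(0,1)$, at most $\big\lceil\frac{64}{\beta\tau}\sqrt n\log\varepsilon^{-1}\big\rceil$ iterations are needed to reach $\mathbf{Tr}(X^kS^k)\le\varepsilon\,\mathbf{Tr}(X^0S^0)$.*

**Proof** Consider an iterate in $\mathcal N(\tau,\beta)$. By Lemma 4.3, the condition on $\mu$ in Step 3 always holds. Let $\bar\alpha$ be the supremum of the steps satisfying the neighborhood condition of Step 3. Lemma 4.4 gives $\bar\alpha\ge\alpha_0$.

For $\alpha<\bar\alpha$, the eigenvalues of $X(\alpha)S(\alpha)$ are at least $\frac12\tau\mu(1)>0$. By continuity, the point at $\bar\alpha$ is strictly feasible and lies in $\mathcal N(\tau,\beta)$, so the supremum is attained. Lemma 4.3 now gives
$$\mu(\bar\alpha)\le\Big(1-\frac58\alpha_0\Big)\mu=\Big(1-\frac{\beta\tau}{64\sqrt n}\Big)\mu .$$
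Induction and the inequality $1-a\le e^{-a}$ finish the proof. □

For the absolute stopping test in Step 1, replace $\varepsilon^{-1}$ by $\mathbf{Tr}(X^0S^0)/\varepsilon$ in the iteration count.

**Corollary 4.6** *Under the assumptions of Theorem 4.5, with $\beta$ and $\tau$ fixed, the algorithm reduces the duality gap by a factor $\varepsilon$ in $O(\sqrt n\log\varepsilon^{-1})$ iterations, for the NT direction and for both HKM directions.*

Every condition number is at least $1$, so Theorem 4.5 contains the bound $O(\kappa\sqrt n\log\varepsilon^{-1})$ of [10, Lemma 4.18]. Corollary 4.6 contains [10, Corollary 4.20] and improves its HKM bound by a factor of $\sqrt n$.

## 5. Concluding remarks

We proved the complexity theorem of [10] by comparing the new iterate, after a congruence, with a pair of diagonal matrices. The scaling enters only through the weights $w_{ij}$, and every estimate on these weights follows from $x_is_i\ge\frac12$. This is why the bound is uniform over the commutative class. The dependence on the neighborhood parameters is $1/(\beta\tau)$, as in [10]. The absolute constant is larger than the one in the NT analysis there, and we have not tried to optimize it.
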